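# Simulation of Gaussian Relay Networks by Linear Deterministic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian relay networks and Avestimehr-Diggavi-Tse (ADT) deterministic networks both have submodular cut functions, and the second model is widely used as a high-SNR proxy for the first. We ask whether one model can reproduce the cut function of the other when it may choose its own topology, gains and auxiliary nodes. For every fixed prime $p$, the best multiplicative factor with which networks linear over $\mathbb F_p$ can simulate all $n$-node single-antenna Gaussian networks is $n^{1-o(1)}$, even if any additive gap independent of the gains is allowed. The same holds for the simulation of ADT networks over $\mathbb F_p$ by Gaussian networks.

The multiplicative loss disappears when additions produce carries. Every single-antenna Gaussian network is matched on all cuts, within a gap depending only on $n$, by a network on the same nodes with general gain matrices over the integers modulo a power of two. A prime field that is large in terms of $n$ also suffices. The gap we obtain is not explicit, and we show that without auxiliary nodes it must be exponential in $n$.

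## I. Introduction

The capacity of several relay network models is determined, exactly or within a constant gap, by the minimum of a cut function. In the linear deterministic model of [2], the value of a cut is the rank of a matrix over a finite field, and the minimum can be found with path and matroid algorithms [3], [4]. In the Gaussian model the value is a log-determinant. Parvaresh and Etkin [1] showed that both functions are submodular, and so extended polynomial-time computability to Gaussian networks.

The deterministic model was designed to imitate the Gaussian one at high signal-to-noise ratio (SNR). It is therefore natural to ask whether the log-determinants of [1] really form a new family of submodular functions. Could every Gaussian network be replaced by a linear deterministic network with nearly the same value on every cut?

The standard translation turns a link of gain $h$ into a shift matrix of rank about $\log|h|^2$. It is known to fail [2], [5], and an example of Anand and Kumar [5] loses a factor of two. They also point out that quantizing the gains in a larger prime field gives a gap that depends on the prime, and through it on the gains. The truncated model of [2] and the discrete superposition model of [5], [6] achieve gaps polynomial in the number of nodes, but they are nonlinear. These negative results concern particular translations. They leave room for richer linear models, such as the lower-triangular model of [7], and for translations that add nodes.

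In this work we allow every translation, with any number of auxiliary nodes. We obtain three results.

1. For a fixed prime $p$, networks linear over $\mathbb F_p$ need a factor $n^{1-o(1)}$ to simulate $n$-node Gaussian networks, whatever gain-independent gap is allowed. Gaussian networks need the same factor to simulate ADT networks (Theorem 2). For single-antenna Gaussian networks and for ADT networks, a factor $n$ is attained by ignoring interference altogether (Proposition 1).
2. Networks linear over $\mathbb Z/p^L$, for any prime $p$ and a suitable $L$, match every single-antenna Gaussian network within a gap depending only on $n$ and $p$. So do networks linear over $\mathbb F_p$ once $p$ is large in terms of $n$ (Theorem 3). These networks have no auxiliary nodes, and their gains are general matrices rather than shifts.
3. Without auxiliary nodes, the gap in the second result must be $\Omega(2^{n/4}/n^2)$ (Theorem 4).

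Thus the multiplicative loss of the binary deterministic model comes from dropping the carries. Linearity itself costs only an additive constant, although a large one.

Minimizing over auxiliary nodes is the convention used for bit-pipe models in network equivalence theory [8] and for graph representations of submodular functions [9]. Approximation of one class of submodular functions by another was studied in [10].

Our first result uses the set systems of Frankl and Wilson [11], together with the fact that rank is submultiplicative under entrywise products. Alon [12] and Lubetzky and Stav [13] used this combination to separate ranks over different fields. See [14] for block matrices and [15] for a separation from the Lovász number. What we add is an inequality for minimum cuts that survives auxiliary nodes and holds for log-determinants at every SNR. The second result uses resolution of singularities [16] to compare complex and non-archimedean absolute values, as is done for local zeta functions [17]. The third encodes repeated squaring in rank conditions, in the spirit of [18].

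Section II fixes the notation, and Section III proves the cut inequality. Section IV treats a fixed characteristic. Section V treats networks with carries and the size of their gap.

## II. Notation

All logarithms are in base two. A network has a finite node set $\mathcal V$ and a gain matrix $H_{uv}$ for each ordered pair of distinct nodes. Signals are row vectors, and node $v$ receives $\sum_u x_uH_{uv}$. For disjoint sets $A,B$, we write $H[A,B]$ for the block matrix $(H_{uv})_{u\in A,v\in B}$. The cut function is
$$F(\Omega)=\phi(H[\Omega,\Omega^c]),$$
where $\phi$ depends on the model.

- In a *Gaussian* network the gains are complex, unit-variance noise is added, and $\phi(M)=\log\det(I+MM^\dagger)$. The network is *single-antenna* if its gains are scalars.
- In a network *linear over* $\mathbb Z/p^L$, the gains are matrices over this ring, and $\phi(M)$ is the logarithm of the size of the row span of $M$. For $L=1$ the ring is $\mathbb F_p$ and $\phi(M)=\operatorname{rank}(M)\log p$. This case includes linear networks over extensions of $\mathbb F_p$.
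- An *ADT network* is a network linear over $\mathbb F_p$ with $H_{uv}=\mathbf S^{q-n_{uv}}$. Here $\mathbf S$ is the $q\times q$ shift matrix and $q=\max n_{uv}$.

In each model, $\phi$ does not increase when rows or columns are deleted. It is subadditive over any partition of the rows or of the columns, and additive over diagonal blocks. The function $F$ is nonnegative and submodular [1, Theorem 1], so
$$F(\Omega\cap\Omega'),\ F(\Omega\cup\Omega')\ \le\ F(\Omega)+F(\Omega'). \tag{1}$$
For disjoint $A,B$, let $C(A,B)=\min\{F(\Omega):A\subseteq\Omega\subseteq B^c\}$.

**Definition 1.** A network with nodes $\mathcal V'\supseteq\mathcal V$ and cut function $F'$ *simulates* a network with nodes $\mathcal V$ and cut function $F$, with *factor* $D\ge1$ and *gap* $\gamma\ge0$, if for some $\lambda>0$ and all $A\subseteq\mathcal V$,
$$F(A)-\gamma\ \le\ \lambda\min_{W\subseteq\mathcal V'\setminus\mathcal V}F'(A\cup W)\ \le\ DF(A)+\gamma .$$

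The scale $\lambda$ allows a change of units or of symbol rate. Taking minima, we get for all disjoint $A,B\subseteq\mathcal V$
$$C(A,B)-\gamma\le\lambda C'(A,B)\le DC(A,B)+\gamma. \tag{2}$$

A *single-hop* network has transmitters $T=\{t_i\}$, receivers $R=\{r_j\}$, and links only from $T$ to $R$. In such a network, for $A\subseteq T$ and $B\subseteq R$,
$$C(A,B)=F(A\cup(R\setminus B))=\phi(H[A,B]).$$

## III. An Inequality for Minimum Cuts

Throughout this section the network is either Gaussian, with any number of antennas, or linear over $\mathbb F_p$.

**Lemma 1.** *We have $\phi(UMV)\le\kappa\,\phi(M)$, where $\kappa=1$ over $\mathbb F_p$ and $\kappa=\max\{1,\|U\|^2\|V\|^2\}$ in the Gaussian case. In both cases $\phi(M-M')\le2\phi(M)+2\phi(M')$.*

*Proof.* For rank both claims are standard. In the Gaussian case, each singular value of $UMV$ is at most $\|U\|\|V\|$ times the corresponding singular value of $M$, and $\log(1+\kappa x)\le\kappa\log(1+x)$ for $\kappa\ge1$. For the second claim, write $M-M'=[M\ \ M']\binom{I}{-I}$. The last factor has norm $\sqrt2$, and $\phi$ is subadditive over columns. ∎

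The next theorem shows that a low-rank matrix over the field of a network constrains its minimum cuts. The constants do not depend on the size or topology of the network.

**Theorem 1.** *Let $K$ be an $N\times N$ matrix with unit diagonal and rank at most $\rho$. Its entries lie in $\mathbb F_p$ if the network is linear over $\mathbb F_p$, and in the closed complex unit disc if the network is Gaussian. Let $E=\{(i,j):i\ne j,\ K_{ij}\ne0\}$. Then for any disjoint sets of nodes $T=\{t_1,\dots,t_N\}$ and $R=\{r_1,\dots,r_N\}$,*
$$\sum_{i=1}^N C(t_i,r_i)\ \le\ 2\rho^5\,C(T,R)+4\sum_{(i,j)\in E}C(t_i,r_j).$$

*Proof.* Let $\Delta$ denote the sum over $E$. Let $\Omega$ attain $C(T,R)$, and let $\Omega_{ij}$ attain $C(t_i,r_j)$ for $(i,j)\in E$. Define
$$S_i=\bigcap_{j:(i,j)\in E}\Omega_{ij},\qquad Z_i=\bigcup_{j:(j,i)\in E}\Omega_{ji},\qquad W_i=S_i\setminus Z_i,$$
where an empty intersection is $\mathcal V$. Then $t_i\in S_i$ and $r_i\notin Z_i$. By (1), $\sum_iF(S_i)\le\Delta$ and $\sum_iF(Z_i)\le\Delta$. Moreover,
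$$W_i\subseteq\Omega_{ij}\quad\text{and}\quad W_j\subseteq\Omega_{ij}^c\qquad\text{for }(i,j)\in E. \tag{3}$$

The cut $\Omega_i=(\Omega\cap S_i)\cup Z_i$ contains $t_i$ but not $r_i$. We split its matrix into three parts.

- The rows of $Z_i$ form a submatrix of $H[Z_i,Z_i^c]$.
- The remaining rows are those of $W_i\cap\Omega$. Their columns outside $S_i$ form a submatrix of $H[S_i,S_i^c]$.
- What is left is $Q_i=H[W_i\cap\Omega,\,W_i\setminus\Omega]$.

Hence $C(t_i,r_i)\le F(Z_i)+F(S_i)+\phi(Q_i)$, and
$$\sum_iC(t_i,r_i)\le2\Delta+\sum_i\phi(Q_i). \tag{4}$$

Let $Q$ be the block matrix whose $(i,j)$ block is $K_{ij}\,H[W_i\cap\Omega,\,W_j\setminus\Omega]$. Its diagonal blocks are the $Q_i$. An off-diagonal block is zero unless $(i,j)\in E$, and in that case its value is at most $C(t_i,r_j)$ by (3). So the off-diagonal part of $Q$ has value at most $\Delta$, and Lemma 1 gives
$$\sum_i\phi(Q_i)\le2\phi(Q)+2\Delta. \tag{5}$$

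It remains to bound $\phi(Q)$. We may assume that $K$ has rank exactly $\rho$. Write $K_{ij}=\sum_{l=1}^{\rho}a_{il}b_{lj}$. In the Gaussian case we can arrange that $|a_{il}|,|b_{lj}|\le1$. To do so, take for $(b_{lj})$ the rows of $K$ that pass through a $\rho\times\rho$ minor of largest modulus, and apply Cramer's rule.

The rows of $Q$ come in blocks $(i,u)$ with $u\in W_i\cap\Omega$. Its columns come in blocks $(j,v)$ with $v\in W_j\setminus\Omega$. The block in position $((i,u),(j,v))$ is $K_{ij}H_{uv}$. Therefore
$$Q=U\,\big(I_\rho\otimes H[\Omega,\Omega^c]\big)\,V,$$
where $U$ has the block $a_{il}I$ in position $((i,u),(l,u))$, $V$ has the block $b_{lj}I$ in position $((l,v),(j,v))$, and all other blocks are zero.

For a node $u$, put $J_u=\{i:u\in W_i\}$. By (3), no pair in $E$ has both indices in $J_u$. Thus $K[J_u,J_u]$ is an identity matrix, and $|J_u|\le\rho$. After reordering rows and columns, $U$ and $V$ are therefore block diagonal with blocks of size at most $\rho\times\rho$. In the Gaussian case their entries have modulus at most one, so $\|U\|,\|V\|\le\rho$.

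In both models Lemma 1 now gives $\phi(Q)\le\rho^4\cdot\rho\,C(T,R)$. Combining this with (4) and (5) completes the proof. ∎

## IV. Simulation in a Fixed Characteristic

### A. Lower bound

We need two low-rank matrices, one over each field, with disjoint supports off the diagonal. The construction is that of [11]. We include the proof because we also need a bound on the real entries.

**Lemma 2.** *Fix a prime $p$. For every $N\ge16$ there are an $N\times N$ zero-one matrix $K^{(p)}$ and an $N\times N$ real matrix $K^{(0)}$, both with unit diagonal, such that:*

1. *$|K^{(0)}_{ij}|\le1$ for all $i,j$, and $K^{(0)}_{ij}K^{(p)}_{ij}=0$ for $i\ne j$;*
2. *the ranks of $K^{(p)}$ over $\mathbb F_p$ and of $K^{(0)}$ over $\mathbb R$ are at most $\rho$, where $\log\rho=O_p(\sqrt{\log N\log\log N})$.*

*Proof.* Let $q$ be the least power of $p$ that is at least $\max\{p,\sqrt{\log N/\log\log N}\}$. Put $k=q^2-1$ and $m=k\lceil N^{1/k}\rceil$. Since $\binom mk\ge(m/k)^k\ge N$, we can choose distinct $k$-subsets $A_1,\dots,A_N$ of an $m$-element set. With $z_{ij}=|A_i\cap A_j|$, define
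$$K^{(p)}_{ij}=\binom{z_{ij}}{q-1}\bmod p,\qquad K^{(0)}_{ij}=g\Big(\frac{k-z_{ij}}q\Big),\qquad g(y)=\prod_{l=1}^{q-1}\Big(1-\frac yl\Big).$$

By Lucas' theorem, $K^{(p)}_{ij}$ equals one if $z_{ij}\equiv-1\pmod q$ and zero otherwise. Both diagonals are therefore equal to one. If $i\ne j$ and $K^{(p)}_{ij}=1$, then $(k-z_{ij})/q\in\{1,\dots,q-1\}$, so $K^{(0)}_{ij}=0$. The argument of $g$ always lies in $[0,q]$. For $y\in[a,a+1]$ with $a\in\{0,\dots,q-1\}$, we have $|g(y)|\le a!\,(q-1-a)!/(q-1)!\le1$.

The matrix with entries $\binom{z_{ij}}{l}$ is the Gram matrix of the vectors that indicate which $l$-sets lie in each $A_i$. It has rank at most $\binom ml$ over every field. The matrix $K^{(p)}$ is the case $l=q-1$, and $K^{(0)}$ is a real linear combination of the cases $l<q$. So we may take $\rho=m^q$, for which $\log\rho\le q\log(2k)+(q/k)\log N$. ∎

**Theorem 2.** *Fix a prime $p$. There is a function $D_p(n)=n\,2^{-O_p(\sqrt{\log n\log\log n})}$ such that, for every $n\ge32$ and every $\gamma\ge0$:*

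*(a) some $n$-node single-antenna Gaussian network cannot be simulated, with gap $\gamma$ and factor less than $D_p(n)$, by any network linear over $\mathbb F_p$;*

*(b) some $n$-node ADT network over $\mathbb F_p$ cannot be simulated, with gap $\gamma$ and factor less than $D_p(n)$, by any Gaussian network, with any number of antennas.*

*Proof.* Let $N=\lfloor n/2\rfloor$, and add an isolated node if $n$ is odd. Choose an integer multiple $w$ of $\log p$ with $w\ge\max\{10N\gamma,\,2\log N\}$. In both parts the network is single-hop, with $N$ transmitters and $N$ receivers.

For (a), give the link from $t_i$ to $r_j$ the gain $\sqrt{2^w-1}\,K^{(0)}_{ij}$, and put $K=K^{(p)}$. The matrix $K^{(0)}$ has at most $\rho$ nonzero singular values, each at most $N$. Hence $C(T,R)\le\rho(w+2\log N)$.

For (b), give that link the ADT gain $(w/\log p)K^{(p)}_{ij}$, and put $K=K^{(0)}$. The transfer matrix from $T$ to $R$ is $K^{(p)}\otimes I$, so $C(T,R)\le\rho w$.

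In both cases, with $E$ defined from $K$ as in Theorem 1,
$$C(t_i,r_i)=w,\qquad C(T,R)\le2\rho w,\qquad C(t_i,r_j)=0\ \text{ for }(i,j)\in E.$$
Suppose that a network of the other model simulates this one with factor $D$ and gap $\gamma$. Apply Theorem 1 to the simulating network with the matrix $K$, multiply by $\lambda$, and use (2). This gives
$$N(w-\gamma)\le2\rho^5(2D\rho w+\gamma)+4N^2\gamma .$$
Since $\gamma\le w/(10N)$ and $D\ge1$, it follows that $Nw/2\le6D\rho^6w$. We take $D_p(n)=N/(12\rho^6)$. ∎

*Remark 1.* The proof uses only the pairwise minimum cuts $C(t_i,r_j)$ and the single value $C(T,R)$. The bound therefore holds even if the simulating network is asked to match only these numbers.

### B. Upper bound

An elementary construction shows that the exponent in Theorem 2 is the right one.

**Proposition 1.** *Every $n$-node single-antenna Gaussian network is simulated with factor $n$ and gap zero by an ADT network over $\mathbb F_p$. Every $n$-node ADT network is simulated with factor $n$ and gap zero by a single-antenna Gaussian network.*

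*Proof.* For $u\in A$, let $F_u(A)=\phi(H[\{u\},A^c])$. Then
$$F(A)\le\sum_{u\in A}F_u(A)\le(n-1)F(A).$$
In both models $F_u$ is a finite sum of terms
$$\mu\min\Big\{1,\sum_{v\notin A}g_v\Big\},\qquad \mu,g_v\ge0. \tag{6}$$
In the ADT model this holds because $\max_{v\notin A}n_{uv}=\sum_{l\ge1}\min\{1,|\{v\notin A:n_{uv}\ge l\}|\}$. In the Gaussian model, $F_u(A)=\log(1+y)$ with $y=\sum_{v\notin A}|H_{uv}|^2$. On the finitely many possible values of $y$, this concave increasing function agrees with a nonnegative combination of functions $\min\{1,y/\theta\}$.

For each term (6), create a node $x$, an arc $(u,x)$ of capacity $\mu$, and arcs $(x,v)$ of capacities $\mu g_v$. The best placement of $x$ costs exactly (6) if $u\in A$, and zero otherwise. The resulting directed graph thus represents $\sum_{u\in A}F_u(A)$. Multiply its capacities by a large number and round them up to integer multiples of $\log p$. This loses a factor of at most $n/(n-1)$.

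Finally, replace every arc $e=(u,v)$ by a path $u\to x_e\to y_e\to v$ of three links in the target model. Give the middle link the capacity of $e$. Give each outer link a value larger than the total capacity of the graph. An optimal placement of the new nodes then cuts no outer link. The middle links are disjoint, so their values add, and the cut function of the graph is reproduced exactly. ∎

## V. Linear Networks with Carries

### A. A constant gap

A Gaussian cut value is determined, within $n$ bits, by the largest minor of its matrix. We will find a matrix over a non-archimedean field whose minors all have about the right size.

Let $\mathbb L$ be a non-archimedean local field with ring of integers $\mathcal O$, uniformizer $\pi$, and a residue field of $\nu$ elements. We normalize its absolute value by $|\pi|_{\mathbb L}=1/\nu$.

We use Hironaka's theorem [16] in the following form. A smooth irreducible quasi-projective variety over $\overline{\mathbb Q}$ is a dense open subset of a smooth projective variety in which its complement is a divisor with simple normal crossings.

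**Lemma 3.** *For every $n$ and every prime $p$, there are a finite extension $\mathbb L$ of $\mathbb Q_p$ and a constant $c$ with the following property. For every $H\in\mathbb C^{n\times n}$ with no vanishing minor, there is $Y\in\mathbb L^{n\times n}$ such that*
$$\Big|\log|f(Y)|_{\mathbb L}-\log|f(H)|^2\Big|\le c\qquad\text{for every minor }f .$$
*There is also a number $p_0(n)$ such that, for $p>p_0(n)$, the same holds with a field $\mathbb L=\mathbb F_{p^a}((z))$.*

*Proof.* Let $m=n^2$, and let $f_1,\dots,f_s$ be the minors of a matrix of indeterminates. These include the entries. Let $X\subset\mathbb A^m$ be the open set on which none of them vanishes, and let $\overline X$ be a compactification given by Hironaka's theorem.

Every point $\zeta\in\overline X(\overline{\mathbb Q})$ has an affine neighborhood $U$ with an étale map $\tau=(\tau_1,\dots,\tau_m):U\to\mathbb A^m$ such that $\tau(\zeta)=0$ and $U\setminus X=\{\tau_1\cdots\tau_r=0\}$ for some $r\ge0$. Each $f_l$ has no zeros or poles on $X$. So, after shrinking $U$,
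$$f_l=\varepsilon_l\prod_{k=1}^r\tau_k^{\alpha_{lk}},\qquad\alpha_{lk}\in\mathbb Z, \tag{7}$$
with $\varepsilon_l$ invertible on $U$.

Finitely many of these charts cover $\overline X$. They, their base points $\zeta$, and the functions above are all defined over one number field $\mathbb K$. Since $\overline X(\mathbb C)$ is compact, it is covered by compact sets, one inside each $U(\mathbb C)$. On each of these sets $\log|\varepsilon_l|$ is bounded and $\log|\tau_k|$ is bounded above.

Below, $O(1)$ denotes a bound depending only on $n$ and $p$. Given $H$, choose a chart whose compact set contains it. Then
$$\log|f_l(H)|^2=-\sum_{k\le r}\alpha_{lk}\beta_k+O(1),\qquad\beta_k=-\log|\tau_k(H)|^2\ge-O(1). \tag{8}$$

We claim that there is a constant $b_0$ such that, for all integers $b_1,\dots,b_r\ge b_0$, some $Y\in\mathbb L^{n\times n}$ satisfies
$$\log|f_l(Y)|_{\mathbb L}=-\sum_{k\le r}\alpha_{lk}b_k\log\nu+O(1)\qquad\text{for all }l. \tag{9}$$
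The lemma follows from (8) and (9) by taking $b_k=\max\{b_0,\lceil\beta_k/\log\nu\rceil\}$, because then $b_k\log\nu=\beta_k+O(1)$.

For the first assertion, let $\mathbb L$ be the completion of $\mathbb K$ at a prime above $p$. Choose a neighborhood of $\zeta$ in $U(\mathbb L)$ on which every $|\varepsilon_l|_{\mathbb L}$ is constant. By the inverse function theorem over $\mathbb L$, its image under $\tau$ contains a neighborhood of the origin. For $b_0$ large, it therefore contains a point $Y$ with
$$\tau(Y)=(\pi^{b_1},\dots,\pi^{b_r},0,\dots,0).$$
This point lies in $X(\mathbb L)$, so it is a matrix, and (7) gives (9).

For the second assertion, we clear denominators. There is an integer $N_0\ge1$ such that each chart has a model over $\mathcal O_{\mathbb K}[1/N_0]$ on which $\tau$ is étale, $\zeta$ is a section with $\tau(\zeta)=0$, and every $\varepsilon_l$ is invertible. We also require that the identities (7) hold on this model after $\tau_1\cdots\tau_r$ is inverted, with the entries of the matrix defined by their own instances of (7). These are finitely many conditions.

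Let $p>N_0$, and let $\mathbb F_{p^a}$ be the residue field of a prime of $\mathbb K$ above $p$. Since $\tau$ is étale, Hensel's lemma lifts the reduction of $\zeta$ to a point $y\in U(\mathbb F_{p^a}[[z]])$ with
$$\tau(y)=(z^{b_1},\dots,z^{b_r},0,\dots,0),$$
for any $b_1,\dots,b_r\ge1$. Each $\varepsilon_l(y)$ is a unit. Evaluating the entries at $y$ gives a matrix $Y$ over $\mathbb F_{p^a}((z))$, and (7) gives (9) with no error term. We take $p_0(n)=N_0$. ∎

**Theorem 3.** *For every $n$ and every prime $p$, there is a constant $\gamma(n,p)$ with the following property. For every single-antenna Gaussian network on $n$ nodes, there is a network on the same nodes, linear over $\mathbb Z/p^L$ for some $L$, such that*
$$|F(\Omega)-F'(\Omega)|\le\gamma(n,p)\qquad\text{for all }\Omega\subseteq\mathcal V.$$
*It has no link where the Gaussian network has none. If $p>p_0(n)$, one can take $L=1$.*

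*Proof.* Take $\mathbb L$ and $c$ from Lemma 3. Regard the gains as an $n\times n$ matrix with zero diagonal. Perturb it to a matrix $H$ with no vanishing minor. Make the perturbation so small that no cut value changes by more than one, and every entry that was zero has squared modulus at most $2^{-c}$. Let $Y$ be the matrix given by the lemma.

Let $\theta$ be a positive power of $p$ if $\mathbb L$ extends $\mathbb Q_p$, and a positive power of $z$ otherwise. Take it large enough that $\theta Y$ has entries in $\mathcal O$. Every node uses the alphabet $\mathcal O/\theta\mathcal O$, and node $v$ receives
$$\sum_{u\ne v}x_u\,\theta Y_{uv}.$$
In the first case the alphabet is a free module over $\mathbb Z/p^L$, where $p^L=\theta$. In the second it is a vector space over $\mathbb F_p$. So the network is linear over the required ring. If the original gain from $u$ to $v$ is zero, then $Y_{uv}\in\mathcal O$, and the link is absent.

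Fix $\Omega$, and let $y_1,y_2,\dots$ be the diagonal entries of the Smith normal form of $Y[\Omega,\Omega^c]$, in order of decreasing absolute value. Multiplication by $\theta y_l$ on $\mathcal O/\theta\mathcal O$ has an image of size $\max\{1,|y_l|_{\mathbb L}\}$. Also, $|y_1\cdots y_k|_{\mathbb L}$ is the largest absolute value of a $k\times k$ minor. Hence
$$F'(\Omega)=\sum_l\log\max\{1,|y_l|_{\mathbb L}\}=\max_f\log|f(Y)|_{\mathbb L},$$
where $f$ ranges over the minors with rows in $\Omega$ and columns in $\Omega^c$, including the empty minor $1$.

By the Cauchy-Binet formula, the Gaussian cut value of $H$ is $\log\sum_f|f(H)|^2$ over the same minors. There are at most $2^n$ of them. Thus we can take $\gamma(n,p)=c+n+1$. ∎

**Corollary 1.** *For every choice of source and destination, the capacities of the two networks in Theorem 3 differ by at most $\gamma(n,p)+O(n)$.*

*Proof.* The Gaussian capacity is within $O(n)$ of the minimum of $F$ [2]. In a deterministic network, every rate below $\min_\Omega H(Y_{\Omega^c}\mid X_{\Omega^c})$ with independent inputs is achievable [2]. In the linear network, this conditional entropy is at most $F'(\Omega)$ for every input distribution, with equality for independent uniform inputs. Its capacity is therefore the minimum of $F'$. ∎

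### B. The size of the gap

The proof of Theorem 3 gives no explicit value for the gap. We now show that it cannot be polynomial in $n$, in contrast with the gaps of the nonlinear models in [2], [6].

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$ and every prime $p$. There is an $n$-node single-antenna Gaussian network for which every simulation with factor one, by a network on the same nodes that is linear over some $\mathbb Z/p^L$, has gap $\gamma\ge c_02^{n/4}/n^2$.*

*Proof.* Let $b=2$ if $p$ is odd and $b=3$ if $p=2$, so that $b$ is invertible modulo $p^L$. Put $k=\lfloor n/4\rfloor-3$ and $\xi_l=b^{-2^l}$. We build rank conditions that force an entry to equal $\xi_k$. This number is tiny in $\mathbb C$ but is a unit modulo $p^L$.

Define a square matrix $M$ of order $N=2k+b+3$, with indices
$$0,\qquad d_1,\dots,d_{b+1},\qquad a_0,\dots,a_k,\qquad e_0,\dots,e_{k-1}.$$
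Row $0$ and column $0$ consist of ones. On the indices $d_1,\dots,d_{b+1},a_0$, the matrix is
$$\begin{pmatrix}J-I&\mathbf 1\\ \mathbf e_1^{\mathsf T}&1/b\end{pmatrix}, \tag{10}$$
where $J$ is the all-ones matrix, $\mathbf 1$ is the all-ones vector and $\mathbf e_1$ is the first unit vector. For $0\le l<k$, set
$$M_{e_le_l}=1,\qquad M_{e_la_l}=M_{a_le_l}=M_{e_la_{l+1}}=M_{a_{l+1}e_l}=\xi_l,\qquad M_{a_{l+1}a_{l+1}}=\xi_{l+1}.$$
All other entries are zero. Our network is single-hop with gain matrix $\sqrt\sigma M$, where $\sigma=\xi_k^{-2}$. We add $n-2N$ receivers with no links.

Consider a simulation with gap $\gamma$ and scale $\lambda$. Let $G_{ij}$ be its gain from $t_i$ to $r_j$, and put $\psi(A,B)=\lambda\phi(G[A,B])$. The Gaussian cuts $\{r\}$ for $r\in R$ and $\mathcal V\setminus\{t\}$ for $t\in T$ have value zero. Hence links of the simulating network that leave a receiver or enter a transmitter add at most $n\gamma$ to any scaled cut value. Using the cut $A\cup(R\setminus B)$, we obtain
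$$\big|\psi(A,B)-\phi(\sqrt\sigma M[A,B])\big|\le\gamma':=(n+1)\gamma. \tag{11}$$

By the *cost* of a subgroup we mean $\lambda$ times the logarithm of its index. Let $\Gamma$ be the group of input tuples $(x_i)$ with $x_iG_{i0}=x_0G_{00}$ for all $i$. Its projection on $x_0$ consists of those inputs for which $x_0G_{00}$ lies in the row span of every $G_{i0}$. By (11), the cost of this projection in the input group of $t_0$ is at most
$$\sum_{i\ne0}\big(\psi(\{0,i\},0)-\psi(i,0)\big)\le N(2\gamma'+1). \tag{12}$$

Say that the entry $(i,j)$ *holds* on a subgroup of $\Gamma$ if all its elements satisfy
$$x_iG_{ij}=M_{ij}\,x_0G_{0j}.$$
This is meaningful because $M_{ij}\in\mathbb Z[1/b]$. The entries of row $0$ and column $0$ hold on $\Gamma$. We make further entries hold by the following rule.

*Let $i\in A$ and $j\in B$, and suppose that all entries of $A\times B$ other than $(i,j)$ hold on a subgroup $\Gamma'$. Suppose also that*

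- *$\sum_{l\in A}c_lM[l,B]=0$ for some $c_l\in\mathbb Z[1/b]$ with $c_i=1$, and*
- *column $j$ of $M[A,B]$ is a combination of the other columns, with a coefficient vector $v$ of norm at most one.*

*Then $(i,j)$ holds on a subgroup of $\Gamma'$ of cost at most $2\gamma'+1$.*

To prove the rule, take an element of $\Gamma'$ and apply $G[A,B]$ to the input $(c_lx_l)_{l\in A}$. The output vanishes on $B\setminus\{j\}$. At $j$ it equals $x_iG_{ij}-M_{ij}x_0G_{0j}$. This expression is a homomorphism on $\Gamma'$. Its values lie in the kernel of the projection from the row span of $G[A,B]$ onto that of $G[A,B\setminus\{j\}]$. So the subgroup on which it vanishes has cost at most $\psi(A,B)-\psi(A,B\setminus\{j\})$.

On the Gaussian side, appending the column $Pv$ to a matrix $P$ increases $\phi$ by
$$\log\big(1+v^\dagger P^\dagger(I+PP^\dagger)^{-1}Pv\big)\le\log(1+\|v\|^2)\le1.$$
Together with (11), this proves the rule.

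The rule applies to a zero entry with $A=\{i\}$ and $B=\{j\}$. It applies to an entry equal to one with $A=\{0,i\}$ and $B=\{0,j\}$. We use it in these ways for the zero-one entries of (10) and for all entries $(e_l,e_l)$.

We next apply it to $(a_0,a_0)$, using the submatrix (10). Its hypotheses hold because $(J-I)^{-1}=J/b-I$, and because the last column of (10) is the combination of the others with $v=\mathbf 1/b$.

Then, for $l=0,\dots,k-1$, we apply it five times in the order shown below.

| New entry | Rows $A$ | Columns $B$ | Rows of $M[A,B]$ |
|---|---|---|---|
| $(e_l,a_l)$ | $a_l,\ e_l$ | $0,\ a_l$ | $(1,\xi_l),\ (1,\xi_l)$ |
| $(e_l,a_{l+1})$ | $0,\ e_l$ | $a_l,\ a_{l+1}$ | $(1,1),\ (\xi_l,\xi_l)$ |
| $(a_l,e_l)$ | $0,\ a_l$ | $a_l,\ e_l$ | $(1,1),\ (\xi_l,\xi_l)$ |
| $(a_{l+1},e_l)$ | $a_l,\ a_{l+1}$ | $0,\ e_l$ | $(1,\xi_l),\ (1,\xi_l)$ |
| $(a_{l+1},a_{l+1})$ | $e_l,\ a_{l+1}$ | $e_l,\ a_{l+1}$ | $(1,\xi_l),\ (\xi_l,\xi_l^2)$ |

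In all we use the rule at most $6k+25$ times. We arrive at a subgroup $\Gamma^*$ on which
$$x_{a_k}G_{a_ka_k}=\xi_k\,x_0G_{0a_k}.$$
Multiplication by $\xi_k$ is a bijection modulo $p^L$. So $x_0G_{0a_k}$ takes at most $2^{\psi(a_k,a_k)/\lambda}$ values on $\Gamma^*$. Passing to a subgroup shrinks any homomorphic image by at most the index. With (12), this gives
$$\psi(a_k,a_k)\ \ge\ \psi(0,a_k)-(N+6k+25)(2\gamma'+1).$$

By (11), $\psi(a_k,a_k)\le1+\gamma'$ and $\psi(0,a_k)\ge\log\sigma-\gamma'\ge2^{k+1}-\gamma'$. Hence $\gamma'=\Omega(2^k/k)$ with an absolute constant, and the theorem follows. ∎

*Remark 2.* The gains in Theorem 4 are doubly exponential in $n$, as they must be for a cut value to be exponentially large. We do not know whether auxiliary nodes can reduce the gap, and we have no explicit upper bound on $\gamma(n,p)$ or $p_0(n)$.
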